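\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}
\usepackage{parskip,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Port Gate Control in Resin Transfer Moulding:\\
Minimising Dry Area Is Convex, Minimising Trapped Air Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the quasi-static Darcy model of resin transfer moulding, the filled region at a given time is determined by the average gate pressures. Wright et al.\ use this fact to compress the injection history and to restrict control to constant pressures. We show how far these reductions can be taken. For their objective, the final dry area, they can be strengthened: in every mould, optimal control reduces exactly to a linear program. We then keep the same equations, with zero pressure on every front, and count the air that is cut off from the vent during filling. For this objective both reductions fail, already in slender, homogeneous, planar moulds in which each gate feeds several ports. Any prescribed path of cumulative pressures is essentially the only successful one in some such mould. With two gates, a time-varying schedule can trap less than 1\% of the air while every constant schedule traps more than 99\%, although all schedules fill 99\% of the mould. No continuous, finite-dimensional, mould-independent summary of the history can predict the trapped air. When the number of gates is part of the input, it is NP-hard to distinguish moulds in which 99\% of the air can be vented from those in which at most 1\% can.
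\end{abstract}

\section{Introduction}

In resin transfer moulding (RTM), pumps drive liquid resin through a fibre preform held in a closed tool, and the displaced air leaves through a vent. Air that does not leave remains in the cured part as a defect. This can happen in two ways. The resin may arrive at the vent while part of the preform is dry, or flow fronts may enclose a dry region at an earlier stage. Changing the gate pressures during filling has long been studied as a remedy~\cite{Liu}.

The standard filling model is a Hele-Shaw problem, and it has very little memory. Richardson~\cite{Richardson} found its conserved moments. The Baiocchi transform~\cite{Baiocchi} turns it into an obstacle problem in which time is only a parameter~\cite{Elliott,Gustafsson}, an approach developed for mould filling by Steinbach~\cite{Steinbach}. Closest to the present work, Wright et al.~\cite{Wright} apply this structure to control. They show that the filled region depends only on the cumulative gate pressures, and that constant pressures attain every terminal region. A surrogate for the final dry area therefore needs only one number per gate to describe the past, and controllability can be tested by scanning constant pressures. They optimise one gate by golden-section search and leave the case of many gates to future work.

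It is classical that an obstacle problem with \emph{given} data is a linear program, because its solution is the least supersolution~\cite{Mangasarian,Cryer}. Convex dependence of the solution on the data follows from the same principle. Optimising \emph{over} the data is generally nonsmooth and nonconvex. It has been treated by numerical optimisation~\cite{Makinen} and by sufficient conditions for global optimality~\cite{Ali}.

The enclosure of air has been studied separately. Entov and Etingof~\cite{Entov} ask when a contracting Hele-Shaw bubble breaks up, and they study extraction strategies for several bubbles. Algorithmic results are available for filling under gravity~\cite{Bose} and for particles moved by tilting, where obstacle placement is NP-hard~\cite{Fekete}. Neither of these last two models involves a pressure field. We know of no earlier complexity lower bound for choosing pressures in Darcy filling, or of a lower bound on the memory needed to predict trapped air.

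Here we show that the two causes of defects lead to very different control problems. Minimising the final dry area is a convex problem for every geometry, permeability and number of gates. Our main results concern trapped air. We construct moulds that act as combination locks, releasing their air only if a prescribed schedule is followed. They show that constant pressures and finite-dimensional summaries can fail by nearly the whole volume of the mould, and that the optimum is NP-hard to approximate. The constructions use the equations of~\cite{Wright} with constant isotropic permeability, and gates with several ports.

Section~\ref{sec:model} sets out the model and the two objectives. Section~\ref{sec:control} describes the results, Section~\ref{sec:comb} presents the example behind the lower bounds, and Section~\ref{sec:con} discusses their limitations. Formal statements and proofs are in the appendices.

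\section{Mathematical Modelling of Filling and Venting}
\label{sec:model}

\subsection{Governing equations}

Let $D\subset\R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz domain that is initially dry. The permeability $K$ is symmetric, measurable, bounded and uniformly positive definite. Viscosity and porosity are constant and scaled to one. The vent $\Gamma_0$ and the gates $\Gamma_1,\dots,\Gamma_k$ are disjoint compact subsets of $\partial D$ of positive surface measure. A gate may have several components, called \emph{ports}, as when one pump supplies several inlets.

A \emph{schedule} is a locally integrable function $a:[0,\infty)\to\R^k_+$ whose cumulative pressures $\sigma(t)=\int_0^ta$ satisfy $\sum_j\sigma_j(t)\to\infty$. In the filled region the pressure solves $\nabla\cdot(K\nabla p)=0$, with $p=a_j(t)$ on $\Gamma_j$, with $p=0$ on the vent and on every front, and with no flux through the walls. Fronts move with the Darcy velocity $-K\nabla p$.

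\subsection{Fixed-domain formulation}

We work with the weak form used in~\cite[Appendix A]{Wright}. Put $B(v,\zeta)=\int_DK\nabla v\cdot\nabla\zeta$. Let $V_0$ consist of the functions in $H^1(D)$ that vanish on the gates and the vent. For $\sigma\in\R^k_+$, let $H_\sigma$ consist of the non-negative functions in $H^1(D)$ that equal $\sigma_j$ on each gate $\Gamma_j$ and vanish on the vent. The time-integrated pressure at time $t$ is $u_{\sigma(t)}$, where $u_\sigma$ is the unique minimiser of $\frac12B(v,v)+\int_Dv$ over $H_\sigma$.

The filled, or \emph{wet}, region is $\Omega(\sigma)=\{u_\sigma>0\}$, and the rest of $D$ is \emph{dry}. With $\psi_\sigma=\mathbf 1_{\Omega(\sigma)}$ we have (see Lemma~\ref{lem:local})
\begin{equation}
B(u_\sigma,\zeta)+\int_D\psi_\sigma\zeta=0,\qquad\zeta\in V_0.
\label{eq:weak}
\end{equation}
Let $\theta_0\ge0$ be a Lipschitz function equal to $1$ on the vent and $0$ on the gates. The filled volume and the volume of resin that has left through the vent are
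\[
W(\sigma)=|\Omega(\sigma)|,\qquad Q(\sigma)=-B(u_\sigma,\theta_0)-\int_D\psi_\sigma\theta_0.
\]
By \eqref{eq:weak}, $Q$ does not depend on the choice of $\theta_0$. Filling ends when resin starts to leave, that is, when $\sigma(t)$ exits the set $S=\{\sigma:Q(\sigma)=0\}$.

\subsection{Dry area and trapped air}

The objective of~\cite{Wright}, written as a fraction of the mould, is
\begin{equation}
\Psi(a)=1-|D|^{-1}\sup\{W(\sigma(t)):\sigma(t)\in S\}.
\label{eq:Psi}
\end{equation}
We say that a dry point is \emph{connected to the vent} if its connected component in the closure of the dry set meets $\Gamma_0$. A point is \emph{vented} by $a$ if it is wet at some time with $\sigma(t)\in S$, and is connected to the vent at every time when it is dry. The \emph{trapped-air fraction} is
\[
\Theta(a)=|D|^{-1}\,|\{s\in D:s\text{ is not vented by }a\}|.
\]
Outer measure is meant here, although all our bounds come from explicit measurable sets. Clearly $\Psi\le\Theta$.

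The condition $p=0$ on every front describes a mould evacuated to a small residual gas pressure. An enclosed pocket then collapses with negligible resistance and disappears from $\Psi$, but its gas stays in the part. In this limit $\Theta$ is the fraction of the initial gas that stays.

\section{Limits of Average-Pressure Control}
\label{sec:control}

\subsection{Dry-area control}

Passing to cumulative pressures does more than shorten the history. Theorem~\ref{thm:convex} in Appendix~\ref{app:convex} gives the following: \textit{the filled volume $W$ is concave and the set $S$ is convex. From any current state, and for any polytope of admissible nonzero pressure vectors, the least achievable dry area is the value of a single linear program.} The program is infinite-dimensional for the continuum model. On a mesh satisfying the discrete maximum principle it can be solved in polynomial time.

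In particular, while filling can continue, the dry area has no spurious local minima as a function of the continuation pressure. For the exact objective, this justifies the local search used in~\cite{Wright} and extends the justification to any number of gates.

\subsection{Failure of the average-pressure parameterisation}

Trapped air depends on the curve traced by $\sigma(t)$, and every such curve can be forced. Theorem~\ref{thm:lock} in Appendix~\ref{app:lower} shows: \textit{for every schedule $b$ with at least two gates and every $\eps>0$, there is a simply connected, homogeneous planar mould with multi-port gates in which $\Theta(b)\le\eps$. Any other schedule traps, up to an error $\eps$, at least the fraction of the fill during which its curve is more than $\eps$ from that of $b$. Every schedule has $\Psi\le\eps$.}

Corollary~\ref{cor:two} applies this to the pressure constraints of~\cite{Wright}, with one gate fixed at $100$~kPa and one adjustable between $0$ and $200$~kPa. For every $m$, a smooth ramp can achieve $\Theta\le\eps$ in a mould where all schedules with $m$ constant phases have $\Theta\ge1-\eps$. Moreover, any $m$ continuous features of the history take the same values on two histories for which, in some mould, $\Theta\le\eps$ and $\Theta\ge1-\eps$. A predictor that is given these features and a complete description of the mould therefore has worst-case error at least $1/2$. This is sharp, since the constant prediction $1/2$ attains it.

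\subsection{Controllability}

One might hope to replace the constant-pressure scan by a better test. Theorem~\ref{thm:hard} rules out any efficient test unless $\mathrm P=\mathrm{NP}$: \textit{for each fixed $\eps\in(0,1/2)$, given a homogeneous planar mould with any number of multi-port gates, it is NP-hard to distinguish the case where some constant schedule has $\Theta\le\eps$ from the case where every schedule has $\Theta\ge1-\eps$.} The permeability is known exactly in this result, so better estimation cannot remove the difficulty.

\section{Comb Example}
\label{sec:comb}

All the lower bounds use one family of moulds with $K=I$, which we call \emph{combs} (Figure~\ref{fig:comb}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[font=\small]
\fill[gray!20] (0,-.4) rectangle (11,.4);
\fill[blue!30] (0,-.4) rectangle (2.6,.4);
\fill[blue!30] (4.42,.4) rectangle (4.58,1.2);
\fill[blue!30] (4.3,-.4) rectangle (4.7,.4);
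\fill[gray!20] (6.72,.4) rectangle (6.88,1.8);
\fill[blue!30] (6.72,.8) rectangle (6.88,1.8);
\fill[blue!30] (9.02,.4) rectangle (9.18,1.1);
\fill[blue!30] (8.9,.05) rectangle (9.3,.4);
\fill[gray!20] (9.02,-.4) rectangle (9.18,-1.1);
\fill[blue!30] (9.02,-.85) rectangle (9.18,-1.1);
\draw[fill=white] (8.4,-.05) rectangle (9.8,.05);
\draw[line width=2pt] (0,-.37)--(0,-.04) (0,.04)--(0,.37)
 (4.4,1.2)--(4.6,1.2) (6.7,1.8)--(6.9,1.8)
 (9,1.1)--(9.2,1.1) (9,-1.1)--(9.2,-1.1);
\draw[dashed,thick] (11,-.4)--(11,.4);
\node[left] at (0,0) {Inlet ports};
\node[right] at (11,0) {Vent};
\node[below] at (2.6,-.4) {$X(\sigma)$};
\node[below] at (4.5,-.4) {Shut};
\node[below] at (6.8,-.4) {Open};
\node[below] at (9.9,-.4) {Open};
\end{tikzpicture}
\caption{A comb with two single stations and one double station, not to scale. Ports are black and resin is blue. The air between the main front and the shut station is trapped.}
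\label{fig:comb}
\end{figure}

\subsection{Geometry}

Fix an integer $n\ge\max\{100,k\}$ and set
\[
\lambda=n^{-4},\qquad\delta=n^{-C_0},\qquad w=\delta^6,\qquad\tau=\delta^7,
\]
where $C_0$ is a large absolute integer chosen in Appendix~\ref{app:comb}. The \emph{channel} is $(0,1)\times(-w,w)$, with coordinates $(x,y)$. Its right end is the vent. Its left end is divided into $k$ equal segments, and the $j$th segment, shortened by $\tau$ at both ends, is a port of gate $j$.

There is a \emph{station} at each abscissa $x_q=q/n$, $1\le q\le n-1$. A \emph{tooth} of this station is a rectangle of preform with axis $x=x_q$, width $2\tau$ and length $L\in[1/n,n]$, attached to a channel wall. The attached end is its \emph{mouth}, and the far end is a port of one of the gates. Stations are of two kinds.
\begin{itemize}
\item A \textbf{single station} has one tooth, on the upper wall. The \emph{lane} of this tooth is the part of the channel with $|x-x_q|\le\lambda$.
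\item A \textbf{double station} has one tooth on each wall, and the insert $[x_q-\lambda,x_q+\lambda]\times[-\tau,\tau]$ is removed from the channel. The lanes of the two teeth are the parts of the channel above and below the insert.
\end{itemize}
All other boundaries are impermeable. A comb with only single stations is simply connected.

\subsection{Filling behaviour}

For cumulative pressures $\sigma$, define
\[
r_j=\sqrt{2\sigma_j},\qquad X(\sigma)=\Big(\frac1k\sum_{j=1}^kr_j^2\Big)^{1/2}.
\]
A tooth of length $L$ on gate $j$ is \emph{idle} if $r_j\le L$, and has \emph{fired} if $r_j\ge L+1/n$. A station is \emph{open} if at least one of its teeth is idle, and \emph{shut} if all its teeth have fired.

Appendix~\ref{app:comb} proves that the main front lies within $1/n$ of $X(\sigma)$, away from the stations. It also proves that air ahead of the front passes open stations and cannot pass shut ones. The reason is the choice $w^2\ll\tau\ll w$. A fired tooth delivers enough resin to plug its lane, but too little to disturb the main front. The teeth thus place upper bounds on individual cumulative pressures, while advancing the main front requires their sum to grow. Together these requirements can leave essentially one route.

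For a schedule $a$ and $\xi\in[0,1]$, let $\gamma^a(\xi)$ be the value of $\sigma(t)$ when $X(\sigma(t))=\xi$. This is well defined and non-decreasing in $\xi$, since $\sigma$ is continuous and non-decreasing. We put $R^a_j(\xi)=(2\gamma^a_j(\xi))^{1/2}$, so that
\begin{equation}
\sum_jR_j^a(\xi)^2=2\sum_j\gamma_j^a(\xi)=k\xi^2.
\label{eq:sum}
\end{equation}

\section{Conclusion}
\label{sec:con}

For the final dry area, the average-pressure theorem leads to a convex control problem. For trapped air, under the same equations, no fixed number of constant phases and no continuous finite-dimensional summary suffices for all moulds, and the optimum is NP-hard to approximate. In our examples every schedule passes the 2\% dry-area criterion of~\cite{Wright} once $\eps<0.02$, so that criterion alone gives no guarantee about trapped air.

The lower bounds are worst-case results. The combs are extremely slender, and we make no claim about the fork studied in~\cite{Wright}. Their gates have many ports, and the NP-hardness construction also uses inserts. Whether the same gaps occur with one port per gate remains open. Finally, as in~\cite{Wright}, a gate at low pressure may absorb resin and enclosed pockets exert no back-pressure. Non-return valves and pressurised pockets would require a separate analysis.

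\appendix

\section{Proof of the convexity theorem}
\label{app:convex}

A \emph{relaxed state} with data $\sigma$ is a pair $(v,\rho)$ with $v\in H_\sigma$, $0\le\rho\le1$ and
\[
B(v,\zeta)+\int_D\rho\zeta=0,\qquad\zeta\in V_0.
\]
We do not require $\rho=1$ where $v>0$, so these conditions are linear in $(\sigma,v,\rho)$. Put $Q(v,\rho)=-B(v,\theta_0)-\int_D\rho\theta_0$.

\begin{theorem}[Convexity of dry-area control]
\label{thm:convex}
Let $\sigma^0\in S$, and let $\mathcal A\subset\R^k_+\setminus\{0\}$ be nonempty, compact and convex. For schedules with values in $\mathcal A$, define $\Psi$ by \eqref{eq:Psi} with $\sigma(t)=\sigma^0+\int_0^ta$.
\begin{enumerate}
\item[(i)] $W$ is concave and non-decreasing. $S$ is convex, and $0\le\sigma\le\sigma'\in S$ implies $\sigma\in S$.
\item[(ii)] The number $|D|(1-\inf\Psi)$ is the value of the program
\[
\sup\Big\{\int_D\rho:\ (v,\rho)\text{ is a relaxed state with data }\sigma\in\sigma^0+\R_+\mathcal A,\ \ Q(v,\rho)=0\Big\},
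\]
which is linear when $\mathcal A$ is a polytope. A feasible point with $\sigma=\sigma^0+ta$, $a\in\mathcal A$, gives a constant schedule with $\Psi(a)\le1-|D|^{-1}\int_D\rho$.
\item[(iii)] On constant schedules, $\Psi:\mathcal A\to[0,1]$ is quasi-convex. If $a$ is a local minimiser and $\sigma^0+t_0a\in S$ for some $t_0>0$, then $a$ is a global minimiser.
\end{enumerate}
\end{theorem}

We need two lemmas. The first is a standard property of obstacle problems, proved here because $K$ is only measurable.

\begin{lemma}
\label{lem:local}
In a relaxed state, $\rho=0$ a.e.\ on $\{v=0\}$. The pair $(u_\sigma,\psi_\sigma)$ is a relaxed state.
\end{lemma}
\begin{proof}
The function $v$ is continuous in $D$. The inhomogeneous Harnack inequality~\cite[Theorems 8.17 and 8.18]{GT} gives $v\le Cr^2$ on any small ball of radius $r$ centred at a zero of $v$. At a density point $s$ of $\{v=0\}$, it follows that $\sup_{B_{4r}(s)}v=o(r^2)$. Since $v$ is a non-negative subsolution, Caccioppoli's inequality gives $\|\nabla v\|_{L^2(B_{2r}(s))}=o(r^{1+d/2})$. Testing with a cut-off function yields $\int_{B_r(s)}\rho=o(r^d)$, and Lebesgue differentiation proves the first claim.

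Replacing $v$ by $v_+$ shows that $u_\sigma$ also minimises $\frac12B(v,v)+\int_Dv_+$ with the same boundary values and no sign constraint. The optimality condition supplies a relaxed state $(u_\sigma,\rho)$ with $\rho=1$ on $\{u_\sigma>0\}$. By the first claim, $\rho=\psi_\sigma$.
\end{proof}

The next lemma extends the least-supersolution principle~\cite{Cryer} to the two volumes that matter for control.

\begin{lemma}[Comparison of volumes]
\label{lem:comp}
If $(v,\rho)$ is a relaxed state with data $\sigma'\ge\sigma$, then $v\ge u_\sigma$ and $Q(v,\rho)\ge Q(\sigma)$. If $\sigma'=\sigma$, then also $\int_D\rho\le W(\sigma)$.
\end{lemma}
\begin{proof}
The difference $z=v-u_\sigma$ satisfies $B(z,\zeta)+\int_D(\rho-\psi_\sigma)\zeta=0$ for $\zeta\in V_0$. Take $\zeta=(-z)_+$. Since $\psi_\sigma=1$ where $\zeta>0$, we get $B(\zeta,\zeta)\le0$. Hence $z\ge0$.

Now let $\theta=\theta_0$, or let $\theta=1$ if $\sigma'=\sigma$. In both cases $\theta\min\{z/\eta,1\}\in V_0$ for $\eta>0$. Test with this function, discard the non-negative term containing $K\nabla z\cdot\nabla z$, and let $\eta\to0$. This gives
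\[
B(z,\theta)+\int_{\{z>0\}}(\rho-\psi_\sigma)\theta\le0.
\]
On $\{z=0\}$, either $u_\sigma>0$ and $\psi_\sigma=1$, or $v=0$ and $\rho=0$ a.e. Thus $\rho\le\psi_\sigma$ there, and the inequality remains true with the integral taken over $D$. The two choices of $\theta$ give the two remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(i) By Lemma~\ref{lem:comp}, $u_\sigma$, $W$ and $Q$ are non-decreasing in $\sigma$, and $Q\ge Q(0)=0$. A convex combination of two states $(u_\sigma,\psi_\sigma)$ is a relaxed state for the same combination of their data. The lemma therefore shows that $W$ is concave and $Q$ is convex. The claims about $S$ follow.

(ii) Every time average of an admissible schedule lies in $\mathcal A$, so each state it visits in $S$ is feasible for the program. Conversely, a feasible point with $\sigma=\sigma^0+ta$ has $0\le Q(\sigma)\le Q(v,\rho)=0$ and $W(\sigma)\ge\int_D\rho$. The constant schedule $a$ reaches $\sigma$ at time $t$.

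(iii) We have $\Psi(a)<c$ exactly when the ray $\sigma^0+\R_+a$ meets the convex set $\{\sigma\in S:W(\sigma)>(1-c)|D|\}$. The directions of such rays form a convex cone, which proves quasi-convexity.

Suppose that $\Psi(a')<\Psi(a)$, and put $W^*=(1-\Psi(a))|D|$. Choose $t'>0$ such that $\sigma^0+t'a'\in S$ has filled volume $W^*+g$ with $g>0$. For $\eta\in(0,1)$, choose $t\ge t_0$ such that $\sigma^0+ta\in S$ has filled volume at least $W^*-\eta g$. By (i), the point $\sigma^0+(1-\eta)ta+\eta t'a'$ lies in $S$ and has filled volume at least $W^*+\eta^2g$. It is reached by the constant schedule
\[
\frac{(1-\eta)ta+\eta t'a'}{(1-\eta)t+\eta t'}\in\mathcal A,
\]
which tends to $a$ as $\eta\to0$. Hence $a$ is not a local minimiser.
\end{proof}

\begin{remark}
Consider a finite element-control volume scheme with control volumes $c_i$, stopped when resin starts to enter a vent node. Suppose that its stiffness matrix $A$ is symmetric and irreducible, with zero row sums and non-positive off-diagonal entries. Integrating the scheme in time gives $c_i\psi_i=-(Au)_i$ and $u_i(1-\psi_i)=0$ at the free nodes. Relax these conditions to $v\ge0$ and $0\le-(Av)_i\le c_i$, with the same boundary values. The discrete maximum principle gives $v\ge u$, so $(Av)_i\le(Au)_i$ at every gate and vent node. Summing over the vent nodes, and over all gate and vent nodes, gives the two volume inequalities of Lemma~\ref{lem:comp}. Part (ii) thus becomes a finite linear program, solvable in polynomial time for rational data.
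\end{remark}

\section{Flow fronts in a comb}
\label{app:comb}

An abscissa is \emph{regular} if its distance from $n^{-1}\mathbb Z$ is at least $2\lambda$. A point $s=(x,y)$ of the channel is \emph{good} if $1/n\le x\le1-2/n$ and the distance from $x$ to $n^{-1}\mathbb Z$ is at least $4\lambda$.

\begin{proposition}
\label{prop:comb}
There is an absolute integer $C_0$ such that the following holds in every comb. Let $X=X(\sigma)\le1$ and let $s=(x,y)$ be good.
\begin{enumerate}
\item[(a)] The point $s$ is wet if $X\ge x+1/n$, and dry if $X\le x-1/n$.
\item[(b)] If $X\le1-1/n$, then $u_\sigma$ vanishes near the vent, and $\sigma\in S$.
\item[(c)] If $s$ is dry and every station to its right is open, then $s$ is connected to the vent.
\item[(d)] If $s$ is dry and some station to its right is shut, then $s$ is not connected to the vent.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $u=u_\sigma$ and $\psi=\psi_\sigma$. The notation $f\lesssim g$ means $f\le n^Cg$ with $C$ absolute and independent of $C_0$. Thus $1/\lambda$, $L$ and $1/L$ are all $\lesssim1$. Taking $C_0$ large makes any quantity $\lesssim\sqrt\delta$ smaller than a prescribed power of $1/n$. In a tooth, $z\in[0,L]$ denotes distance from the mouth.

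\emph{Step 1: size and energy.} Since $\sigma_j\le k/2\le n$, testing \eqref{eq:weak} with $(u-n)_+$ gives $0\le u\le n$. Let $g=0$ in the channel and $g=\sigma_jz/L$ in each tooth on gate $j$. Let $\theta$ be the function of the abscissa that rises linearly from $0$ to $1$ on $[0,1/(2n)]$ and then equals $1$. Testing with $\theta^2(u-g)\in V_0$ and using Young's inequality gives
\begin{equation}
E:=\int_D\theta^2|\nabla u|^2\lesssim|D|\lesssim w.
\label{eq:energy}
\end{equation}

\emph{Step 2: variation across the channel.} A \emph{section} is a closed vertical segment crossing the channel, or one lane of a double station, from wall to wall. Put $h=\delta^2$. A section is \emph{clear} if its abscissa is at least $h$ from $0$, from $1$, and from all $x_q$ and $x_q\pm\lambda$. Sections at regular abscissas are clear.

Within horizontal distance $h/2$ of a clear section, the channel or lane is a rectangle with impermeable top and bottom. Repeated even reflection extends $u$ to a vertical strip of width $h$, on which $0\le u\le n$ and $0\le\Delta u\le1$. By the interior $W^{2,4}$ estimate~\cite[Theorem 9.11]{GT} and scaling, the extension is $C^{1,1/2}$ and $|\nabla u|\lesssim1/h$ on the section. At a regular abscissa the strip can be given width $\lambda$, so the $C^{1/2}$ seminorm of $\nabla u$ is $\lesssim1$. Hence
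\begin{equation}
\operatorname{osc}u\lesssim w/h=\delta^4\ \text{ on clear sections},\qquad
\operatorname{osc}u_x\lesssim\sqrt w\ \text{ on regular sections}.
\label{eq:osc}
\end{equation}

\emph{Step 3: the mean profile.} Let $U(\xi)$ and $\omega(\xi)$ be the integrals of $u$ and $\psi$ over the sections at $\xi$, divided by $2w$. Thus $0\le\omega\le1$. Let $F$ solve $F''=\omega$ with $F(0)=X^2/2$ and $F(1)=0$. We claim that
\begin{equation}
|U(\xi)-F(\xi)|\lesssim\sqrt\delta
\label{eq:mean}
\end{equation}
for every $\xi\in(0,1)$ other than the ends of the inserts.

Put $G(x')=\min\{x',\xi\}(1-\max\{x',\xi\})$. Test \eqref{eq:weak} with $G$ in the channel and $G\cdot(1-z/L)$ in the teeth. The teeth have total area $\lesssim\tau$, so by \eqref{eq:energy} their contribution has size $\lesssim\sqrt{w\tau}$. On almost every horizontal line of the channel at a height $|y'|>\tau$,
\[
\int_0^1u_xG'\,dx'=u(\xi,y')-(1-\xi)u(0,y').
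\]
A line with $|y'|\le\tau$ splits into at most $n+1$ intervals on which $G'$ is constant. Since $0\le u\le n$, these lines together contribute $\lesssim\tau$ in absolute value. The ports cover all but a length $2k\tau$ of the left end, so the mean of $u$ there differs from $k^{-1}\sum_j\sigma_j=X^2/2$ by $\lesssim\tau/w$. Dividing by $2w$, we obtain
\[
\Big|U(\xi)-(1-\xi)\frac{X^2}2+\int_0^1G\omega\Big|\lesssim\sqrt{\tau/w}=\sqrt\delta.
\]
This is \eqref{eq:mean}, since $G$ is the Green function of the interval.

Fix $0<e\lesssim\sqrt\delta$ bounding both the error in \eqref{eq:mean} and the first oscillation in \eqref{eq:osc}. We take $C_0$ so large that $\beta:=\sqrt{20e}\le\lambda/8$.

\emph{Step 4: the main front.} Since $U\ge0$, we have $F\ge-e$ on $[0,1]$. The function $F(\xi)-(X-\xi)^2/2$ is concave on $[0,X]$ and is at least $-e$ at both ends, hence throughout. If $x\le X-1/n$, this gives $u(s)\ge1/(2n^2)-3e>0$, which is the first half of (a).

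Let $x_*$ be the first point of $[0,1]$ at which $F\le2e$. At a regular abscissa $\xi<x_*$ we have $U(\xi)>e$, so the whole section is wet and $\omega(\xi)=1$. The non-regular abscissas have measure $4n\lambda$. If $x_*>0$, then $F(x_*)=2e$ and $F'(x_*)\le0$, and so
\[
\frac{X^2}2=F(x_*)-x_*F'(x_*)+\int_0^{x_*}\xi\,\omega(\xi)\,d\xi\ge\frac{x_*^2}2-4n\lambda.
\]
In all cases, therefore,
\begin{equation}
x_*\le X+\sqrt{8n\lambda}\le X+\frac1{3n}.
\label{eq:xstar}
\end{equation}
Convexity gives $F\le2e$ on $[x_*,1]$. Each section has length at least $2w/3$. Thus on a clear section at an abscissa $\ge x_*$, the mean of $u$ is at most $9e$, and $u\le10e$.

\emph{Step 5: a barrier ahead of the front.} Let $\xi\ge x_*$ be regular. We claim that $u=0$ at all channel points with abscissa at least $\xi+\beta$, except possibly in the lanes of non-idle teeth within $\lambda/2$ of their axes.

Cut $D$ along the section at $\xi$ and keep the part to the right. For each non-idle tooth in that part, cut its lane at $x_q\pm\lambda/4$, and remove the piece between these cuts together with the tooth. Call the remaining set $D'$. All the cuts are clear sections.

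Define $v$ on $D'$ as follows. On the rectangle of width $\beta$ adjoining each cut, let $v=\frac12(\beta-\text{distance to the cut})^2$. In an idle tooth on gate $j$, let $v=\frac12(z-L+r_j)_+^2$. Elsewhere let $v=0$. These supports are disjoint and have impermeable lateral walls, and $v$ joins zero with zero derivative. We have $v=10e\ge u$ on the cuts, and $v=u$ on the vent and on the ports of $D'$.

Hence $\zeta=(u-v)_+$, extended by zero outside $D'$, lies in $V_0$. Integration by parts gives $\int_{D'}\nabla v\cdot\nabla\zeta\ge-\int\zeta$. Since $\psi=1$ where $\zeta>0$, equation \eqref{eq:weak} gives $B(u,\zeta)=-\int\zeta$. Subtracting yields $B(\zeta,\zeta)\le0$. Thus $u\le v$ on $D'$, which proves the claim.

If $X\le1-1/n$, there is a regular $\xi\in[X+1/(3n),X+2/(3n)]$, and $\xi\ge x_*$ by \eqref{eq:xstar}. The claim gives the second half of (a), and shows that $u$ vanishes near the vent. Choosing $\theta_0$ supported there gives $Q(\sigma)=0$, which proves (b).

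\emph{Step 6: the main front encloses no pockets.} Assume the hypotheses of (c). Since $s$ is dry, $x\ge x_*$. Apply Step 5 with $\xi=x$. Every station to the right has an idle tooth and hence a dry lane, so the section at $x+\beta$ is dry and joined to the vent through dry points. It remains to show that the horizontal segment from $s$ to this section is dry.

If $x_*\le x-\lambda/2$, this follows from Step 5 with $\xi=x-\lambda/2$. Otherwise $\omega=1$ on $[x-\lambda,x-\lambda/2]$. On $[x-\lambda,x+\lambda]$ we have $U''=\omega$ exactly, and $u$ vanishes near the right end. Thus $U'(x-\lambda)\le-\lambda/2$. By \eqref{eq:osc}, $u_x<0$ on the section at $x-\lambda$, while $u_x=0$ on the section at $x+\lambda$.

Between these sections the reflected function $u$ is non-negative, $C^1$ and periodic in the vertical direction. Its derivative $u_x$ vanishes where $u=0$ and is harmonic where $u>0$. By the maximum principle, $u_x\le0$ throughout. Since $u(s)=0$, the segment is dry. This proves (c).

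\emph{Step 7: a fired tooth plugs its lane.} Consider a fired tooth on gate $j$, with axis $x_q$. Suppose that both sections of its lane at $x_q\pm h$ contain a zero of $u$. By \eqref{eq:osc}, $u\lesssim\delta^4$ on both.

Let $P$ be the part of the lane within $\tau$ of the axis, and let $\bar u$ be the mean of $u$ over the mouth. Integrating $u_x$ from the section at $x_q-h$ and using Cauchy--Schwarz shows that the mean of $u$ over $P$ is $\lesssim\delta^4+\sqrt{hE/w}\lesssim\delta$. Integrating $u_y$ over $P$ shows that $\bar u$ differs from this mean by $\lesssim\sqrt{wE/\tau}\lesssim\delta^{5/2}$. Hence $\bar u\lesssim\delta$.

Define $\zeta=1-z/L$ in the tooth. In its lane, let $\zeta=1$ within $h$ of the axis, decreasing linearly to $0$ at distance $2h$. Let $\zeta=0$ elsewhere, so that $\zeta\in V_0$. The contribution of the tooth to \eqref{eq:weak} is at most
\[
-\frac{2\tau}L(\sigma_j-\bar u)+\tau L=-\frac{2\tau}L\Big(\sigma_j-\bar u-\frac{L^2}2\Big).
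\]
On each of the two ramps, $\int u_x\zeta_x$ equals $h^{-1}$ times the integral of $u$ over the inner section minus that over the outer section. The contribution of the lane is therefore $\lesssim w\delta^4/h+wh\lesssim w\delta^2$. The two contributions sum to zero, so
\[
\sigma_j-L^2/2\lesssim\delta+w\delta^2/\tau=2\delta.
\]
But $r_j\ge L+1/n$ gives $\sigma_j-L^2/2\ge1/(2n^2)$, a contradiction for large $C_0$.

Thus $u>0$ on one of the two closed sections, and by continuity this section misses the closure of the dry set. At a shut station every lane contains such a section. Removing these sections from $\overline D$ separates $s$ from the vent, which proves (d).
\end{proof}

The abscissas that are not good have measure at most $3/n+8n^{-3}$, and $|D|\le2w(1+2n^2\delta)$. So for any measurable $J\subset[0,1]$,
\begin{equation}
|\{\text{good points with abscissa in }J\}|\ge(|J|-4/n)\,|D|.
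\label{eq:area}
\end{equation}

\begin{lemma}[Venting criterion]
\label{lem:vent}
In a comb, every schedule $a$ has $\Psi(a)\le4/n$. A good point with abscissa $x$ is vented if all stations to its right are open at $\gamma^a(x+1/n)$. It is not vented if one of them is shut at $\gamma^a(x-1/n)$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:comb}(a,b), the point is wet at $\gamma^a(x+1/n)\in S$, and it stays wet afterwards. The bound on $\Psi$ follows from \eqref{eq:area}. Whenever the point is dry we have $\sigma(t)\le\gamma^a(x+1/n)$, so any station open at the latter state is also open at $\sigma(t)$. Part (c) gives the second claim. At $\gamma^a(x-1/n)$ the point is dry by (a), so (d) gives the third.
\end{proof}

By Proposition~\ref{prop:comb}(b), this lemma and the results below also hold if filling is stopped at first contact with the vent.

\section{Proofs of the lower bounds}
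\label{app:lower}

\begin{theorem}[Every schedule can be forced]
\label{thm:lock}
Let $b$ be a schedule with $k\ge2$ gates, and let $\eps\in(0,1)$. There is a simply connected comb, depending only on $\eps$ and $\gamma^b$, in which $\Theta(b)\le\eps$ and every schedule $a$ satisfies
\[
\Psi(a)\le\eps,\qquad
\Theta(a)\ge\big|\{\xi\in[0,1]:\|\gamma^a(\xi)-\gamma^b(\xi)\|_1>\eps\}\big|-\eps.
\]
\end{theorem}
\begin{proof}
Take $n\ge\max\{100,10k^2/\eps\}$ and make every station single. Connect the tooth at $x_q$ to the gate $j\equiv q\pmod k$, and give it length
\[
L_q=R^b_j(x_q+1/n)+1/n\in[1/n,\sqrt k+1].
\]
If $x<x_q$, then $R_j^b(x+1/n)\le L_q$. By Lemma~\ref{lem:vent}, $b$ vents every good point, so $\Theta(b)\le4/n\le\eps$. The same lemma gives the bound on $\Psi$.

Suppose that $a$ vents a good point with abscissa $\xi+1/n$, where $\xi':=\xi+(k+2)/n\le1$. The next $k$ stations exist and use all $k$ gates. None of them is shut at $\gamma^a(\xi)$, so $R^a_j(\xi)<R^b_j(\xi')+2/n$ for every $j$. Squaring and using $R_j^b\le\sqrt k$ gives $\gamma^a_j(\xi)\le\gamma^b_j(\xi')+3k/n$. By monotonicity and \eqref{eq:sum},
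\[
\sum_j\big(\gamma^a_j(\xi)-\gamma^b_j(\xi)\big)_+
\le\frac k2(\xi'^2-\xi^2)+\frac{3k^2}n\le\frac{5k^2}n.
\]
The vectors $\gamma^a(\xi)$ and $\gamma^b(\xi)$ have the same sum, so their $\ell^1$ distance is at most $10k^2/n\le\eps$.

Consequently, if this distance exceeds $\eps$ and $\xi\le1-(k+2)/n$, no good point with abscissa $\xi+1/n$ is vented. The result follows from \eqref{eq:area}, since $(k+6)/n\le\eps$.
\end{proof}

In the next statement the unit of pressure is the pressure of the fixed gate.

\begin{corollary}[Failure with two gates]
\label{cor:two}
Let $k=2$, with $a_1\equiv1$ and $a_2(t)\in[0,2]$. Fix an integer $m\ge1$ and $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(i)] There is a simply connected comb in which the ramp $a_2(t)=\min\{2t,2\}$ has $\Theta\le\eps$, while every schedule with at most $m$ constant phases has $\Theta\ge1-\eps$.
\item[(ii)] Let $\Sigma:C([0,\frac12];[0,2])\to\R^m$ be continuous in the uniform norm. There are two histories of $a_2$ on $[0,\frac12]$, both with mean $1$ and with the same value of $\Sigma$, and a simply connected comb in which one has $\Theta\le\eps$ and the other has $\Theta\ge1-\eps$, however they are continued.
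\end{enumerate}
In both combs every schedule has $\Psi\le\eps$.
\end{corollary}
\begin{proof}
(i) For the ramp $b$, we have $\gamma^b(\xi)=(t,t^2)$ with $\xi^2=t+t^2$ and $t\le1$. Write a line as $c_1\sigma_1+c_2\sigma_2=c$ with $\max_i|c_i|=1$. If $(t,t^2)$ is within $\ell^1$ distance $\eta$ of it, then $|c_1t+c_2t^2-c|\le\eta$. Either the first or the second derivative of this polynomial has absolute value at least $1/2$ throughout $[0,1]$. The inequality therefore holds on at most two intervals, each of length $O(\sqrt\eta)$. The corresponding values of $\xi$ have measure $O(\eta^{1/4})$.

The curve of a schedule with $m$ constant phases lies in $m$ lines. Theorem~\ref{thm:lock}, applied with $\eta$ in place of $\eps$, gives $\Theta\ge1-O(m\eta^{1/4})-\eta$ for all such schedules, with an absolute implied constant. Take $\eta$ small.

(ii) We use the antipodal argument familiar from nonlinear widths~\cite{DeVore}. Consider the polynomials of degree at most $m+1$ with mean zero on $[0,\frac12]$. They form a space of dimension $m+1$, which we equip with the uniform norm. The Borsuk--Ulam theorem gives a polynomial $P$ of norm one with $\Sigma(1+P)=\Sigma(1-P)$.

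Let $b=(1,1+P)$ and $a=(1,1-P)$. Both reach $X=1$ at $t=1/2$, so $\gamma^a$ and $\gamma^b$ do not depend on the continuations. Since $\sigma_1=t$, the equality $\gamma^a(\xi)=\gamma^b(\xi)$ requires a common time $t$ with $\int_0^tP=0$. There are finitely many such times. Hence the measure of $\{\xi:\|\gamma^a(\xi)-\gamma^b(\xi)\|_1>\eta\}$ increases to $1$ as $\eta\downarrow0$. Apply Theorem~\ref{thm:lock} to $b$ with $\eta$ small.
\end{proof}

\begin{remark}
Part (ii) also holds in one geometry, depending only on $m$ and $\eps$, with finitely many variable permeabilities. This is the form of input used by the surrogates of~\cite{Wright}. Replace each tooth of length $L$ by one of length $1$ and permeability $L^{-2}I$. The estimates in Steps 1 and 3 change by powers of $n$. The tooth barrier in Step 5 becomes $\frac12(r_j-L(1-z))_+^2$, and the factor $2\tau/L$ in the final bound on the tooth contribution in Step 7 becomes $2\tau/L^2$. Proposition~\ref{prop:comb} is thus unchanged. The measure at the end of the last proof is lower semicontinuous in $P$, so by compactness a single $\eta$, and hence a single $n$, serves for all $P$.
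\end{remark}

We finally use the fact that deciding whether a graph on $k_0$ vertices has an independent set of a given size is NP-hard~\cite{Karp}. Under the exponential time hypothesis it cannot be done in time $2^{o(k_0)}$~\cite{IPZ}.

\begin{theorem}[Hardness of trapped-air control]
\label{thm:hard}
Fix $\eps\in(0,1/2)$. Given a comb with rational vertices, with the number $k$ of gates part of the input, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(A)] some constant schedule $a\in\{0,1\}^k$ has $\Theta(a)\le\eps$;
\item[(B)] every schedule has $\Theta(a)\ge1-\eps$.
\end{enumerate}
This holds even if the vertices lie on a grid of polynomial size and every schedule has $\Psi\le\eps$. Under the exponential time hypothesis, no algorithm distinguishes the cases in time $2^{o(k)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
Take a graph on $k_0$ vertices and a target size $1\le\alpha_0\le k_0$. Add $k_0$ isolated vertices and put $\alpha=\alpha_0+k_0$. Then add vertices adjacent to all others until there are $k=4\alpha\le8k_0$ vertices. The new graph has an independent set of size $\alpha$ exactly when the original has one of size $\alpha_0$.

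Use one gate for each vertex. Let $N$ be the total number of vertices and edges, and set
\[
n=\lceil9k(N+3)/\eps^2\rceil,\qquad\Delta=(N+3)/n,
\]
so that $4/n\le\Delta$ and $3\sqrt{k\Delta}\le\eps$. Assign the $N$ vertices and edges to the stations in cyclic order. For a vertex $j$, use a single station whose tooth is on gate $j$ and has length $2x_q+2/n$. For an edge $\{i,j\}$, use a double station whose teeth are on gates $i$ and $j$ and have length $1/n$. All coordinates are bounded and are integer multiples of $1/(kn^{7C_0})$, so the construction has polynomial size. Lemma~\ref{lem:vent} gives $\Psi\le4/n\le\eps$.

Suppose that $I$ is an independent set of size $\alpha$, and let $a=\mathbf 1_I$. By \eqref{eq:sum}, $R_j^a(\xi)=2\xi$ for $j\in I$, and $R^a_j(\xi)=0$ otherwise. Every edge has an end outside $I$, so the edge stations are always open. A vertex station with $x_q>x$ is open at $\gamma^a(x+1/n)$. Every good point is therefore vented, and (A) holds.

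Suppose instead that all independent sets have size at most $\alpha-1$. Let a schedule $a$ vent a good point with abscissa $\xi+1/n$, where $\xi\le1-\Delta$. The next $N$ stations exist, represent every vertex and edge, and are not shut at $\gamma^a(\xi)$. The vertex stations give $R^a_j(\xi)\le2(\xi+\Delta)$ for all $j$. The edge stations show that $\{j:R^a_j(\xi)\ge2/n\}$ is independent. Hence \eqref{eq:sum} gives
\[
4\alpha\xi^2\le4(\alpha-1)(\xi+\Delta)^2+\frac{16\alpha}{n^2},
\]
and therefore
\[
\xi^2\le\alpha\Big(2\Delta+\Delta^2+\frac4{n^2}\Big)\le k\Delta.
\]
No good point with $\sqrt{k\Delta}<\xi\le1-\Delta$ is vented. By \eqref{eq:area},
\[
\Theta(a)\ge1-\sqrt{k\Delta}-\Delta-4/n\ge1-3\sqrt{k\Delta}\ge1-\eps,
\]
so (B) holds. The last assertion follows from $k\le8k_0$.
\end{proof}

Since $\eps$ is arbitrary, neither $\inf_a\Theta(a)$ nor $\sup_a(1-\Theta(a))$ can be approximated within any constant factor in polynomial time, unless $\mathrm P=\mathrm{NP}$.

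\end{document}
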